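# Local Characterizations of Class Preserving Monotonic, Dual Monotonic and Dual Weak-Monotonic Language Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeugmann, Lange and Kapur characterized most types of class preserving monotonic learning from positive data by recursively generable finite sets. They left dual weak-monotonic learning open, and their conditions for monotonic and dual monotonic learning quantify over infinite sequences of hypotheses.

We characterize dual weak-monotonic learning by a condition on pairs: two hypotheses that contain each other's finite sets must be comparable under inclusion. For monotonic and dual monotonic learning, we replace the condition on infinite sequences by a decidable test on triples of indices, and show that the test cannot be omitted. We also determine which dual types admit rearrangement-independent learners. Finally, all three learnability problems are $\Sigma^0_4$-complete, so the new characterizations have the least possible quantifier complexity.

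# 1. Introduction

In the model of inductive inference due to Gold (1967), a machine reads the strings of an unknown language one at a time and must eventually settle on a correct grammar. Angluin (1980) determined the indexed families of recursive languages for which this is possible. Her criterion assigns to each language a finite *tell-tale*, a subset that no smaller language of the family contains.

One may also ask that the guesses improve as the data grow. Such requirements go back to Jantke (1991) and Wiehagen (1991), and their duals to Kapur (1992). A *monotonic* learner never gives up a correctly included string. A *dual monotonic* learner never admits a string it has correctly excluded. A *dual weak-monotonic* learner may only specialize a guess until the data refute it. We consider *class preserving* learners, all of whose guesses belong to the target family.

Zeugmann, Lange and Kapur (1992), henceforth ZLK, developed tell-tale characterizations for this setting. We take up three questions arising from their work.

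First, they leave the characterization of dual weak-monotonic learning open, and this type is not among those characterized in their journal version (1995). Theorem 1 gives a characterization that needs neither an auxiliary relation nor a convergence condition. Theorem 2 covers a second possible reading of the definition.

Second, their Theorems 4 and 5, on monotonic and dual monotonic learning, secure convergence by forbidding certain infinite chains of hypotheses. This is a $\Pi^1_1$ condition. Theorem 3 replaces it by a local one. Theorem 4 shows that it cannot simply be deleted, and Theorem 6 shows that the quantifier complexity cannot be lowered further.

Third, they ask which types can be realized by rearrangement-independent or set-driven machines. Lange and Zeugmann (1996) answered this for the three non-dual types. Theorem 5 answers it for dual weak-monotonic, dual monotonic, and combined monotonic and dual monotonic learning.

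Several other works are close to ours. Lange, Zeugmann and Kapur (1996) compare the power of the various types. Kapur (1993) gives a parametric characterization covering a range of constraints; I have not been able to check whether it has an instance for dual weak-monotonic learning. Beros (2013) classifies index sets for unconstrained learning of uniformly r.e. families.

The word *clash* used below comes from Kirkpatrick, Simon and Zilles (2019). As I recall, the requirement that clashing hypotheses be *equal* already occurs in the study of good examples by Lange, Nessel and Wiehagen (1998), where it is tied to conservative learning. Without computability, that requirement characterizes identification in the limit (cf. Mansouri et al. (2026)). The method of extracting finite sets from a learner's behavior on canonical texts is taken from ZLK.

Section 2 fixes notation, Section 3 contains the theorems and their proofs, and Section 4 lists some remaining questions.

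# 2. Preliminaries

We identify strings with elements of $N=\{0,1,2,\dots\}$ and write $\subset$ for proper inclusion. For $L\subseteq N$, put $L[n]=L\cap\{0,\dots,n\}$. A *text* for $L$ is an infinite sequence $t$ with range $L$, and $t_x$ is its initial segment of length $x$. The range of a finite sequence $\sigma$ is $\sigma^+$. The symbols $\sqsubseteq$ and $\sqsubset$ denote the prefix and proper prefix relations.

An *indexed family* $\mathcal L=(L_i)_{i\in N}$ is a sequence of non-empty languages with uniformly decidable membership. A *hypothesis space* for $\mathcal L$ is an indexed family with the same range. A family of finite sets is *recursively generable* if a complete list of its $j$th member can be computed from $j$.

An *inductive inference machine* (IIM) $M$ is an algorithm that returns an index in a hypothesis space, or no guess, on each initial segment $\sigma$ of a text for a member of $\mathcal L$. If it returns an index, $M[\sigma]$ denotes the language named.

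**Definition 1. (Gold, 1967)** *$M$ identifies $\mathcal L$ if, on every text for every $L\in\mathcal L$, it outputs one fixed index of $L$ from some point on. $LIM\text{-}TXT$ is the collection of identifiable indexed families.*

Call a step from a language $H$ to a language $H'$

- *$MON$-admissible for $L$* if $H\cap L\subseteq H'$;
- *$MON^d$-admissible for $L$* if $H'\subseteq H\cup L$.

For fixed $L$, both relations are reflexive and transitive, and every step to $L$ itself is admissible. Throughout, $\lambda$ stands for $MON$ or $MON^d$.

**Definition 2. (cf. ZLK)** *Let $M$ identify $\mathcal L$. Let $t$ range over the texts for languages $L\in\mathcal L$, and $x<y$ over the times at which $M$ guesses.*

*(A) $M$ witnesses $\mathcal L\in\lambda\text{-}TXT$ if the step from $M[t_x]$ to $M[t_y]$ is always $\lambda$-admissible for $L$. If this holds for both values of $\lambda$, it witnesses $\mathcal L\in MON^{\&}\text{-}TXT$.*

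*(B) $M$ witnesses $\mathcal L\in WMON^d\text{-}TXT$ if $t_y^+\subseteq M[t_x]$ always implies $M[t_y]\subseteq M[t_x]$.*

Part (B) follows the introduction of ZLK and later usage (cf. Mohrin (2022)). The formal definition in ZLK speaks of consecutive guesses. By transitivity this makes no difference in (A), but it may in (B). We therefore write $WMON^d_c\text{-}TXT$ for the type in which (B) is required only when no guess is made between times $x$ and $y$, and we characterize both types.

An IIM is *rearrangement-independent* if its output on $\sigma$ depends only on $\sigma^+$ and $|\sigma|$. It is *set-driven* if the output depends only on $\sigma^+$.

**Definition 3.** *A description of $\mathcal L$ consists of an indexed family $(G_j)$ and a recursively generable family $(T_j)$ of finite non-empty sets such that*

*(1) $\{G_j\mid j\in N\}=range(\mathcal L)$,*

*(2) $T_j\subseteq G_j$ for all $j$.*

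*Indices $j,k$ clash if $T_j\subseteq G_k$ and $T_k\subseteq G_j$. The description is normal if it comes with a strictly increasing recursive sequence $(n_j)$ such that $T_j=G_j[n_j]$. In that case, $j$ fits a language $L$ if $T_j=L[n_j]$.*

# 3. Characterization Theorems

A *tell-tale* for $L\in\mathcal L$ is a finite $F\subseteq L$ such that no $L'\in\mathcal L$ satisfies $F\subseteq L'\subset L$. We use Angluin's theorem in the form given by Propositions 1 and 2 of ZLK.

**Proposition 1. (Angluin, 1980)** *An indexed family $(L_i)$ belongs to $LIM\text{-}TXT$ if and only if a tell-tale for $L_i$ can be recursively enumerated, uniformly in $i$.*

In particular, every identifiable family satisfies the set-theoretic condition

*(T) Every $L\in\mathcal L$ has a tell-tale.*

The next result is the one we improve. It is quoted only for comparison.

**Proposition 2. (ZLK, Theorems 4 and 5)** *$\mathcal L\in\lambda\text{-}TXT$ if and only if there are a description of $\mathcal L$ and a decidable relation $\prec$ such that, for all $L\in\mathcal L$:*

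*(3) If $T_k\subseteq L\ne G_k$ and $F\subseteq L$ is finite, then some $j$ satisfies $k\prec j$, $F\subseteq T_j$ and $G_j=L$.*

*(4) If $k\prec j$ and $T_j\subseteq L$, then the step from $G_k$ to $G_j$ is $\lambda$-admissible for $L$.*

*(5) No infinite chain $k_0\prec k_1\prec\cdots$ satisfies $\bigcup_iT_{k_i}=L$.*

*For $\lambda=MON$, each $T_k$ is also required to be a tell-tale for $G_k$.*

Our necessity proofs share one construction. Given a non-empty finite sequence $\sigma$ and a language $L$, extend $\sigma$ to an infinite sequence $\sigma^L$ by the following rule. If $\tau$ has been built so far, append the least element of $L[|\tau|]\setminus\tau^+$. If there is none, repeat the last entry. The *canonical text* of a non-empty $L$ is $c^L=(\min L)^L$.

**Lemma 1.**

*(a) If $\sigma^+\subseteq L$, then $\sigma^L$ is a text for $L$.*

*(b) If $L[n]=L'[n]$, then $\sigma^L$ and $\sigma^{L'}$ have the same first $n$ entries.*

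*(c) If $\sigma\sqsubseteq\tau\sqsubset\sigma^L$, then $\tau^L=\sigma^L$.*

*Proof.* Let $m\in L$. Once the length is at least $m$, each step adds a new element not exceeding $m$, until $m$ has appeared. This gives (a). Parts (b) and (c) hold because the entry following $\tau$ depends only on $\tau$ and $L[|\tau|]$. q.e.d.

Let $M$ identify $\mathcal L$. Consider the following sets of non-empty sequences:

$$S_{full}=\{\sigma\mid M\text{ guesses on }\sigma\text{ and }\sigma^+\subseteq M[\sigma]\},\qquad S_{can}=\{\sigma\in S_{full}\mid\sigma\sqsubset c^{M[\sigma]}\}.$$

Both are r.e. For each $L\in\mathcal L$, both contain almost all prefixes of $c^L$. If $\sigma$ belongs to either set, it begins a text for $M[\sigma]\in\mathcal L$, so $M$ halts on all its prefixes.

Hence either set can be effectively listed without repetition as $\sigma_0,\sigma_1,\dots$ so that

$$\sigma_k\sqsubset\sigma_j\quad\text{implies}\quad k<j.\tag{$*$}$$

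Put $G_j=M[\sigma_j]$. Choose a strictly increasing recursive sequence with $n_j\ge|\sigma_j|$ and $n_j\ge\max\sigma_j^+$, and put $T_j=G_j[n_j]$.

This is a normal description in which $\sigma_j^+\subseteq T_j$ and every language has infinitely many indices. According to the set used, we call it the *full* or the *canonical* description derived from $M$.

**Lemma 2.** *If $k<j$ clash in the canonical description, then $\sigma_k\sqsubset\sigma_j$.*

*Proof.* We have $G_k[n_k]=T_k\subseteq G_j$ and $G_j[n_k]\subseteq T_j\subseteq G_k$. Thus $G_k[n_k]=G_j[n_k]$, and in particular the two languages have the same minimum. By Lemma 1(b), $\sigma_k$ is a prefix of $c^{G_j}$. So is $\sigma_j$, and the assertion follows from $(*)$. q.e.d.

## 3.1. The Characterization of Dual Weak-Monotonic Inference

A dual weak-monotonic learner must be sure of an inclusion before it abandons an unrefuted guess. Inclusion cannot in general be verified in finite time. For two languages known to be comparable, however, a single string in their difference settles the matter. The following theorem shows that this way of verifying inclusions always suffices.

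**Theorem 1.** *An indexed family $\mathcal L$ belongs to $WMON^d\text{-}TXT$ if and only if it satisfies (T) and has a description such that*

*(C) if $T_j\subseteq G_k$ and $T_k\subseteq G_j$, then $G_j\subseteq G_k$ or $G_k\subseteq G_j$.*

*The learner can then be chosen rearrangement-independent.*

*Proof.* Necessity: Condition (T) follows from Proposition 1. Take the canonical description derived from a dual weak-monotonic learner, and let $k<j$ clash. By Lemma 2, the learner guesses first $G_k$ and later $G_j$ on the text $c^{G_j}$. Since $\sigma_j^+\subseteq T_j\subseteq G_k$, Definition 2(B) gives $G_j\subseteq G_k$.

Sufficiency: Enlarging each $T_j$ within $G_j$ creates no new clashes, so we may assume the description is normal. Put

$$X(D,x)=\{j\le x\mid T_j\subseteq D\subseteq G_j\}.$$

Any two members of $X(D,x)$ clash. By (C), their languages form a chain under inclusion, and so do the finite sets $G_j[x]$. Define

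$M(t_x)=$ "If $X(t_x^+,x)$ is empty, make no guess. Otherwise, among its members $j$ for which $G_j[x]$ is smallest under inclusion, output the least."

This machine is rearrangement-independent.

*Claim 1. $M$ identifies $\mathcal L$.*

Let $t$ be a text for $L\in\mathcal L$, and let $m$ be the least index with $G_m=L$. For all large $x$, we have $m\in X(t_x^+,x)$, and $t_x^+$ contains a tell-tale for $L$. For every $j\in X(t_x^+,x)$, the language $G_j$ is then comparable with $L$ and is not a proper subset of $L$. Hence $L\subseteq G_j$, and $G_m[x]$ is smallest.

If such a $j$ is less than $m$, then $L\subset G_j$. For large $x$ this gives $G_m[x]\subset G_j[x]$. There are only finitely many $j<m$, so $M$ converges to $m$.

*Claim 2. $M$ is dual weak-monotonic.*

Suppose that $M(t_x)=k$ and $M(t_y)=j$, where $x<y$ and $t_y^+\subseteq G_k$. Then $k\in X(t_y^+,y)$. Thus $j$ and $k$ clash, and $G_j[y]\subseteq G_k[y]$. If this inclusion is proper, (C) yields $G_j\subseteq G_k$.

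Otherwise $G_j[y]=G_k[y]$, and so $j\le k$. Suppose $j<k$. Since $T_j\subseteq t_y^+\subseteq G_k$ and $n_j<n_k$, we obtain

$$T_j\subseteq G_k[n_k]=T_k\subseteq t_x^+\subseteq t_y^+\subseteq G_j.$$

Therefore $j\in X(t_x^+,x)$. Also $G_j[x]=G_k[x]$, which contradicts the choice of $k$ at time $x$. Hence $j=k$. q.e.d.

If "comparable" is strengthened to "equal" in (C), one obtains conservative learning. Indeed, Lemma 2 gives necessity. Conversely, each $T_j$ is then a tell-tale, so Theorem 1 of ZLK applies.

When only consecutive guesses are constrained, a learner has one more option. It may specialize to a guess that is already refuted, after which it is free to move anywhere. The languages $B_{k,j}$ below account for this.

**Theorem 2.** *$\mathcal L\in WMON^d_c\text{-}TXT$ if and only if $\mathcal L$ has uniformly r.e. tell-tales, a normal description in which every language has infinitely many indices, and a uniformly recursive family $(B_{k,j})$ of members of $\mathcal L$ such that*

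*(C′) if $k<j$ clash, then $B_{k,j}\subseteq G_k$, and either $B_{k,j}=G_j$ or $T_j\not\subseteq B_{k,j}$.*

*Proof.* Necessity: Use Proposition 1 and the canonical description. For clashing $k<j$, Lemma 2 lets us list the languages $G_k=K_0,K_1,\dots,K_r=G_j$ guessed from $\sigma_k$ to $\sigma_j$. Let $B_{k,j}$ be the first of them that does not contain $T_j$, or $K_r$ if there is none. Each earlier $K_i$ contains $T_j\supseteq\sigma_j^+$, so $K_{i+1}\subseteq K_i$. This proves (C′). For all other pairs, put $B_{k,j}=G_j$. The family is uniformly recursive because clashing is decidable.

Sufficiency: By Proposition 1, some IIM identifies $\mathcal L$, and we may assume that it always guesses. Let $K_x$ be the language it guesses on $t_x$. Our machine uses the $G_j$ and the $B_{k,j}$ as its hypotheses.

It waits for an index $k\le x$ with $T_k\subseteq t_x^+$ and guesses $G_k$. At each later time $x$, with current index $k$, it computes the least $j>k$ that fits $K_x$. This exists because $K_x$ has infinitely many indices. The machine moves to $j$ if

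$$T_j\subseteq t_x^+\subseteq K_x\quad\text{and}\quad G_k[x]\ne K_x[x],$$

and otherwise repeats its guess. A move is carried out as follows.

*Case 1.* $T_j\not\subseteq G_k$. Then $G_k$ is refuted, and the machine guesses $G_j$ at once.

*Case 2.* $T_j\subseteq G_k$. Since $T_k\subseteq t_x^+\subseteq K_x$, we have $T_k\subseteq K_x[n_j]=T_j$, so $k$ and $j$ clash. The machine guesses $B_{k,j}$ now and $G_j$ at the next time. By (C′), both steps are permitted.

On a text for $L$, eventually $K_x=L$ permanently. Let $k$ be the current index at such a time, and fix $m\ge k$ with $G_m=L$. From then on, a wrong index is eventually replaced by a larger one not exceeding $m$, and a correct index is kept. Hence the machine converges correctly. q.e.d.

## 3.2. The Characterization of Monotonic and Dual Monotonic Inference

We now remove the infinite chains from Proposition 2. The replacement, (5\*), mentions only three indices and their finite sets. The quantifier over finite sets in (3) disappears as well.

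**Theorem 3.** *$\mathcal L\in\lambda\text{-}TXT$ if and only if $\mathcal L$ satisfies (T) and has a normal description and a decidable relation $\prec$, contained in $<$, such that:*

*(3\*) If $L\in\mathcal L$ and $T_k\subseteq L\ne G_k$, then some $j$ satisfies $k\prec j$ and $G_j=L$.*

*(4) If $L\in\mathcal L$, $k\prec j$ and $T_j\subseteq L$, then the step from $G_k$ to $G_j$ is $\lambda$-admissible for $L$.*

*(5\*) If $k\prec j$, $k\prec m$, $j<m$ and $T_j=T_m[n_j]$, then $j\prec m$.*

*For $\lambda=MON$, condition (T) may be omitted.*

*Proof.* Necessity: Condition (T) follows from Proposition 1. Take the full description derived from a $\lambda$-learner $M$, and define

$$k\prec j\quad\text{iff}\quad\sigma_k\sqsubset\sigma_j\sqsubset\sigma_k^{G_j}.$$

This relation is decidable, and it is contained in $<$ by $(*)$.

If $T_k\subseteq L$, then $\sigma_k^L$ is a text for $L$. Every sufficiently long prefix of it is some $\sigma_j$ with $G_j=L$. This proves (3\*).

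If $k\prec j$ and $T_j\subseteq L$, then $\sigma_j$ begins a text for $L$ on which $M$ guesses $G_k$ and later $G_j$. This proves (4).

Assume the premises of (5\*). Then $G_j[n_j]=G_m[n_j]$, so Lemma 1(b) shows that $\sigma_j$ is a prefix of $\sigma_k^{G_m}$. So is $\sigma_m$, and $(*)$ gives $\sigma_j\sqsubset\sigma_m$. By Lemma 1(c), $\sigma_j^{G_m}=\sigma_k^{G_m}$. Hence $j\prec m$.

Sufficiency: We first obtain an unconstrained learner, and then use it to guide the moves along $\prec$.

*Claim 1. $\mathcal L\in LIM\text{-}TXT$.*

Let $F$ be finite with $T_k\subseteq F\subseteq G_k$. If $F$ is not a tell-tale for $G_k$, choose $L\in\mathcal L$ with $F\subseteq L\subset G_k$. By (3\*),

$$\text{there is a }j\text{ with }k\prec j,\quad T_j\subseteq G_k,\quad F\subseteq G_j\ne G_k.\tag{$\dagger$}$$

Let $\lambda=MON$. For the $j$ just obtained, (4) applied to the language $G_k$ gives $G_k\subseteq G_j=L$, which is impossible. Thus each $T_k$ is a tell-tale, and (T) has not been used.

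Let $\lambda=MON^d$. For any $j$ as in $(\dagger)$, (4) applied to $G_k$ gives $G_j\subset G_k$. Thus the r.e. condition $(\dagger)$ holds exactly when $F$ is not a tell-tale. Enumerate $T_k$, and enumerate $G_k[n+1]$ whenever $(\dagger)$ is verified for $F=G_k[n]$ with $n\ge n_k$. By (T), there is a least $n\ge n_k$ for which $G_k[n]$ is a tell-tale, and this is the set enumerated.

In both cases, Proposition 1 applied to $(G_k)$ proves the claim.

Fix an IIM that identifies $\mathcal L$ and always guesses. Let $K_x$ be the language it guesses on $t_x$. Define

$M(t_x)=$ "If no guess has been made so far, execute (A). Otherwise, execute (B).

(A) Output the least $j\le x$ with $T_j\subseteq t_x^+$, if there is one.

(B) Let $k$ be the previous guess. Look for the least $j\le x$ such that $k\prec j$ and $j$ fits $K_x$. If it exists, $T_j\subseteq t_x^+$, and $G_k[x]\ne K_x[x]$, then output $j$. Otherwise output $k$."

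Let $t$ be a text for $L\in\mathcal L$. By (1) and (2), $M$ eventually guesses, and each guess $j$ satisfies $T_j\subseteq L$. By (4), every mind change is $\lambda$-admissible for $L$.

*Claim 2. $M$ converges to an index of $L$.*

Consider a time after which $K_x=L$ always holds and at which $M$ has a guess $k$. From this time on, a correct guess is never changed.

Suppose $G_k\ne L$. By (3\*), fix $m$ with $k\prec m$ and $G_m=L$. Let $j$ be least such that $k\prec j$ and $j$ fits $L$. Since $m$ fits $L$, we have $k<j\le m$. The only possible next mind change is to $j$. It eventually occurs, because $T_j\subseteq L$ and $G_k\ne L$.

If $G_j\ne L$, then $j<m$ and $T_j=L[n_j]=T_m[n_j]$. By (5\*), $j\prec m$, so the argument can be repeated from $j$ with the same $m$. The guesses increase and are bounded by $m$. Hence a correct one is reached. q.e.d.

One might hope that tell-tales alone ensure convergence, so that neither (5) nor (5\*) is needed. The next theorem shows that they do not.

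All remaining constructions use the following conventions. Split $N$ recursively into infinitely many *blocks*, each containing distinct elements $a_m,b_m,c_m$ for $m\in N$. Within a block, put $A=\{a_m\mid m\in N\}$. Every language constructed lies in one block. Thus a class preserving guess that meets a block is one of the languages of that block. A *candidate* is a program for an IIM together with a program for membership in its hypothesis space. Candidates can be effectively listed, although their programs may be partial.

**Theorem 4.** *For each $\lambda$, some indexed family outside $\lambda\text{-}TXT$ satisfies (T) and has a normal description and a decidable relation $\prec$, contained in $<$, that satisfy (3) and (4). Thus neither (5) nor (5\*) can be omitted.*

*Proof.* Assign a block to each candidate $M$. We shall define numbers $1=s_0<s_1<\cdots$, possibly only finitely many. Undefined ones are regarded as $\infty$, and elements with subscript $\infty$ are ignored. Put $p_0=s_1$, and $p_n=s_n$ for $n\ge1$. The languages of the block are $A,H_0,H_1,\dots$, where

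$$H_n=\begin{cases}\{a_m\mid m<s_n\}\cup\{b_{p_n},b_{s_{n+1}}\}&\text{if }\lambda=MON,\\ (A\setminus\{a_{s_n},a_{s_{n+1}}\})\cup\{b_m\mid m\ge p_n\}&\text{if }\lambda=MON^d.\end{cases}$$

Note that $H_n=A$ if $s_n=\infty$. All languages of the block contain $a_0$, and only $H_0$ omits $a_1$. Let $Z$ be the value that $H_0$ takes if $s_1=\infty$, namely $\{a_0\}$ or $A\setminus\{a_1\}$, respectively.

*Phase 0.* Feed $c^Z$ to $M$ until it guesses a language $K_0$ that contains $a_0$ but not $a_1$. The later phases continue this input with the single sequence $a_0,a_1,a_2,\dots$.

*Phase $n+1$.* Feed further elements until $M$ guesses a language $K_{n+1}$ containing $a_{s_n}$. Then choose $s_{n+1}$ greater than $s_n$, all subscripts fed so far, and the number of computation steps used so far.

The relation $s_n=s$ is decidable, so the blocks together form an indexed family $\mathcal L$.

*Claim 1. $\mathcal L\notin\lambda\text{-}TXT$.*

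Suppose $M$ is a $\lambda$-learner for $\mathcal L$, and consider its block. Phase 0 ends, since otherwise $M$ fails on $H_0=Z$. Every later phase ends, since otherwise $M$ fails on $A$.

We show by induction that $K_n=H_n$. For $n=0$, this holds because $a_1\notin K_0$. The data preceding the guess $K_{n+1}$ lie in $\{a_m\mid m<s_{n+1}\}\subseteq H_{n+1}$. Hence the step from $K_n=H_n$ to $K_{n+1}$ must be admissible for $H_{n+1}$.

For $MON$, this forces $b_{s_{n+1}}\in K_{n+1}$. For $MON^d$, it forces $a_{s_{n+1}}\notin K_{n+1}$. Either way, $K_{n+1}$ is $H_n$ or $H_{n+1}$. Since it contains $a_{s_n}$, it is $H_{n+1}$. Thus $M$ makes infinitely many wrong guesses on a text for $A$, a contradiction.

*Claim 2. The following steps are $\lambda$-admissible for a language $L$ of the block.*

*(a) From $H_n$ to $H_{n+1}$, if $s_n<\infty$ and $a_{s_n}\in L$.*

*(b) From $H_n$ to $A$, if $s_{n+1}<\infty$ and $a_{s_n},a_{s_{n+1}}\in L$.*

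*(c) From any language to $H_m$, if $m\ge1$, $s_m<\infty$ and $P_m:=\{a_{s_0},\dots,a_{s_{m-1}},b_{s_m}\}\subseteq L$.*

For $MON$, we have $H_n\setminus H_{n+1}\subseteq\{b_{s_n}\}$ and $H_n\setminus A\subseteq\{b_{s_n},b_{s_{n+1}}\}$, and no language contains both $a_{s_i}$ and $b_{s_i}$. For $MON^d$, we have $H_{n+1}\setminus H_n=\{a_{s_n}\}$ and $A\setminus H_n=\{a_{s_n},a_{s_{n+1}}\}$. This proves (a) and (b).

In (c), $b_{s_m}\in L$ implies $L=H_r$ for some $r\le m$. Since $a_{s_r}\notin H_r$, we must have $r=m$. So the step leads to $L$ itself, and the claim follows.

To obtain the description, list the names $A,H_0,H_1,\dots$ of all blocks, each infinitely often. Choose a strictly increasing recursive $(n_j)$ such that $n_j$ exceeds the elements $a_0,a_1$ of the block of $j$, and put $T_j=G_j[n_j]$.

Let $k\prec j$ hold if $k<j$, both belong to one block, and their names form a step (a), (b) or (c) whose premise holds with $T_j$ in place of $L$. This is decidable, and Claim 2 gives (4).

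For (3), let $T_k\subseteq L\ne G_k$. Then $L\ne H_0$, since otherwise $a_1\notin G_k$ and so $G_k=H_0$. If $L=H_m$ with $m\ge1$ and $s_m<\infty$, use (c). Otherwise $L=A$, and $k$ bears a name $H_n$ with $s_n<\infty$. Use (a) if $s_{n+1}=\infty$, and (b) if not. In each case, any sufficiently large $j$ with the required name is as demanded in (3).

Finally, $\{a_0\}$, $\{a_1\}$ and $P_m$ are tell-tales for $H_0$, $A$ and $H_m$, respectively. For $MON$, each $T_k$ is a tell-tale by Claim 1 in the proof of Theorem 3, which does not use (5\*). q.e.d.

## 3.3. Rearrangement-Independent Inference

The machine of Theorem 3 uses its previous guess, whereas that of Theorem 1 ignores the order of the data. This difference is unavoidable. Lange and Zeugmann (1996) showed that monotonic learners can need the order. Part (b) below extends this to the dual and combined types, using a four-language construction of the kind I recall from their work. The example in part (a) is the standard diagonalization against set-driven learners.

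**Theorem 5.**

*(a) Every family in $WMON^d\text{-}TXT$ has a rearrangement-independent dual weak-monotonic learner, but some such family has no set-driven learner.*

*(b) Some family in $MON^{\&}\text{-}TXT$ has no rearrangement-independent learner that is monotonic, and none that is dual monotonic.*

*Proof.* (a) The first assertion is part of Theorem 1. For the second, put $A$ into the block of each candidate, and search for an $x$ such that the candidate's guess on $a_0,\dots,a_x$ contains $a_{x+1}$. For the first $x$ found, add $\{a_0,\dots,a_x\}$. This yields an indexed family to which Theorem 1 applies, with $T_j=\{a_0\}$ in each block. If a set-driven candidate identifies $A$, the search succeeds and the candidate fails on the added language.

(b) In the block of a candidate, search for $x,x'\ge1$ and $y>\max(x,x')$ such that its guesses on

$$a_0^x,\qquad a_1^{x'},\qquad a_0^xa_1^{y-x}$$

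meet $\{a_0,a_1\}$ in $\{a_0\}$, $\{a_1\}$ and $\{a_0,a_1\}$, respectively. Here exponents denote repetition. If the search ends at step $s$, put $B=\{b_s\}$ and $C=\{c_s\}$. If it never ends, put $B=C=\emptyset$. The block consists of the uniformly recursive languages

$$\{a_0\}\cup B,\qquad\{a_0,a_1\}\cup B,\qquad\{a_0,a_1\}\cup C,\qquad\{a_1\}\cup C.$$

Our learner scans this list from the left if the first datum is $a_0$ or some $b_s$, and from the right otherwise. It guesses the first consistent language.

By symmetry, consider a scan from the left. The target is among the first three languages, and the learner converges to it. A step from the first language to the second adds only $a_1$, which has been seen. A step to the third occurs only after $c_s$ has been seen, and then the third language is the target. Hence the family is in $MON^{\&}\text{-}TXT$.

Now suppose that a rearrangement-independent candidate identifies the family. Its search succeeds, since otherwise it would fail on $\{a_0\}$, $\{a_1\}$ or $\{a_0,a_1\}$. It makes the same guess $K$ on $a_0^xa_1^{y-x}$ and on $a_1^{x'}a_0^{y-x'}$.

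If $K=\{a_0,a_1,c_s\}$, extend the first sequence to a text for $\{a_0,a_1,b_s\}$. The step from $\{a_0,b_s\}$ to $K$ drops the correct element $b_s$ and adds the incorrect element $c_s$. It therefore violates both constraints. If $K=\{a_0,a_1,b_s\}$, argue symmetrically with the second sequence. q.e.d.

## 3.4. The Complexity of the Characterizations

The *index set* of a learning type is the set of programs that compute the membership function of an indexed family of that type. Definition 2 and Proposition 2 directly give only $\Pi^1_1$ upper bounds. To find the exact level, we use a classical normal form.

**Proposition 3. (Kreisel, Shoenfield and Wang, 1960; cf. Rogers, 1967, §14.8)** *For every $\Sigma^0_4$ set $S$, there are uniformly r.e. sets $W_{z,r}$ such that $z\in S$ if and only if $W_{z,r}$ is finite for all but finitely many $r$.*

**Theorem 6.** *The index sets of $MON\text{-}TXT$, $MON^d\text{-}TXT$ and $WMON^d\text{-}TXT$ are $\Sigma^0_4$-complete.*

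*Proof.* Upper bound: In Theorems 1 and 3, quantify existentially over programs for the description and, where needed, for $(n_j)$ and $\prec$. Totality and non-emptiness are $\Pi^0_2$. For total programs, inclusion and equality of languages are $\Pi^0_1$. Hence all conditions other than (T) are $\Pi^0_3$.

For $MON$, (T) is omitted. For the other two types, let $F$ be finite with $T_k\subseteq F\subseteq G_k$. Given the remaining conditions, failure of $F$ to be a tell-tale is r.e. For $MON^d$ it is expressed by $(\dagger)$. For $WMON^d$, by (C), it is expressed by

$$\exists j\,(T_j\subseteq G_k,\ F\subseteq G_j,\ G_k\not\subseteq G_j).$$

Thus (T) may also be replaced by a $\Pi^0_3$ condition.

For the lower bounds, fix $S$ and $W_{z,r}$ as in Proposition 3. Uniformly in $z$, we build a family $\mathcal L_z$ with one block for each pair $(r,e)$ with $e\le r$.

*Hardness for $\lambda$.* In block $(r,e)$, run the construction of Theorem 4 against the $e$th candidate. Before defining $s_{n+1}$, however, wait until $n$ elements of $W_{z,r}$ have appeared, counting the waiting time among the computation steps.

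If $z\notin S$, then for each $e$ there is an $r\ge e$ with $W_{z,r}$ infinite. Claim 1 of Theorem 4 applies to that block. Hence $\mathcal L_z\notin\lambda\text{-}TXT$.

If $z\in S$, only finitely many blocks have all $s_n$ finite, and a learner may contain a list of them. In any other block, it starts with $H_0$ and passes from $H_n$ to $H_{n+1}$ once $a_{s_n}$ has appeared. This converges to the target. In particular, on a text for $A$ it reaches the first $H_n$ with $s_n=\infty$.

In a listed block, the learner starts with $H_0$ and passes to $A$ once $a_{s_0}$ and $a_{s_1}$ have appeared. Overriding this, it passes permanently to $H_m$ as soon as all of some $P_m$ has appeared. This also converges to the target. All steps are admissible by Claim 2 of Theorem 4, so $\mathcal L_z\in\lambda\text{-}TXT$.

*Hardness for $WMON^d$.* Give the language $A$ of block $(r,e)$ an index fixed in advance. Let $V$ be the set that the $e$th enumeration procedure produces on this index, slowed down so that $a_m$ does not appear before stage $m$. Let $u_0<u_1<\cdots$ be the stages at which $W_{z,r}$ grows, arranged so that $u_{n+1}\ge u_n+2$.

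Besides $A$, the block has the languages $E_n=\{a_0,\dots,a_{u_n},b_{u_n}\}$. At stage $u_n$ we also create $F_n=\{a_0,\dots,a_{u_n+1}\}$, provided that all previously created $F_i$ have been marked. We *mark* $F_n$ by adding $c_v$ to it at the first stage $v>u_n$ at which $V$ grows. If $u_n$ does not exist, put $E_n=A$. If $F_n$ is never created, put $F_n=A$.

Membership is uniformly decidable. In each block, at most one created set remains unmarked. So $A$ has at most one proper subset in the family, and all other languages are finite. Hence (T) holds.

Let $z\notin S$, and suppose the $e$th procedure enumerates tell-tales for $\mathcal L_z$. Choose $r\ge e$ with $W_{z,r}$ infinite. In block $(r,e)$ the set $V$ is finite, so some created $F_n$ is never marked. Then $V$ is complete by stage $u_n$, whence $V\subseteq F_n\subset A$, a contradiction. By Proposition 1, $\mathcal L_z\notin LIM\text{-}TXT$.

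Let $z\in S$. We give a description satisfying (C). In a block with $W_{z,r}$ finite, first list $E_0$ with the finite set $\{a_0\}$. At stage $u_n$, list $F_n$ with $\{a_{u_n+1}\}$ if it is created, and then $E_{n+1}$ with $\{a_{u_n+2}\}$. The last language listed is $A$. No assigned set is contained in an earlier language, so distinct entries do not clash.

Only finitely many blocks remain. As finite advice, take a list of these blocks together with their permanently unmarked sets, where these exist. In each such block we can then list every finite language with itself as its finite set, and $A$ with $\{a_0\}$. A clash involving a finite language implies an inclusion. Thus (C) holds, and Theorem 1 gives $\mathcal L_z\in WMON^d\text{-}TXT$. q.e.d.

# 4. Conclusions and Open Problems

Theorems 1 and 2 supply the characterization missing from ZLK, under either reading of the definition. Theorem 3 removes the quantification over infinite sequences from their characterizations of monotonic and dual monotonic learning. By Theorem 6, the conditions in Theorems 1 and 3 lie at the lowest possible level of the arithmetical hierarchy.

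Theorems 1 and 3 also apply to a prescribed class preserving hypothesis space $(H_i)$, and in particular to $\mathcal L$ itself. One adds the requirement that $G_j=H_{h(j)}$ for a recursive function $h$. The descriptions derived from a learner have this form, and the machines constructed can output $h(j)$ in place of $j$.

We leave two questions. The first is whether rearrangement-independence restricts $WMON^d_c\text{-}TXT$, which Theorem 5 does not cover. The second is which local conditions describe monotonic and dual monotonic learning of uniformly r.e. families. Our proofs use decidable membership both to construct $\sigma^L$ and to test whether an index fits a language.

# 5. References

Angluin, D. (1980), Inductive inference of formal languages from positive data, *Information and Control* **45**, 117–135.

Beros, A. (2013), Learning theory in the arithmetic hierarchy, arXiv:1302.7069.

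Gold, E.M. (1967), Language identification in the limit, *Information and Control* **10**, 447–474.

Jantke, K.P. (1991), Monotonic and non-monotonic inductive inference, *New Generation Computing* **8**, 349–360.

Kapur, S. (1992), Monotonic language learning, *in* Proceedings of ALT 1992.

Kapur, S. (1993), Uniform characterizations of various kinds of language learning, *in* Proceedings of ALT 1993, 197–208.

Kirkpatrick, D., Simon, H.U., and Zilles, S. (2019), Optimal collusion-free teaching, *in* Proceedings of ALT 2019.

Kreisel, G., Shoenfield, J., and Wang, H. (1960), Number theoretic concepts and recursive well-orderings, *Archiv für mathematische Logik und Grundlagenforschung* **5**, 42–64.

Lange, S., Nessel, J., and Wiehagen, R. (1998), Learning recursive languages from good examples, *Annals of Mathematics and Artificial Intelligence* **23**, 27–52.

Lange, S., and Zeugmann, T. (1996), Set-driven and rearrangement-independent learning of recursive languages, *Mathematical Systems Theory* **29**, 599–634.

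Lange, S., Zeugmann, T., and Kapur, S. (1996), Monotonic and dual monotonic language learning, *Theoretical Computer Science* **155**, 365–410.

Mansouri, F., Pour, A.F., Velegkas, G., and Zilles, S. (2026), Query feedback and teaching for stable and certifiable language generation, arXiv:2610.28918.

Mohrin, N. (2022), Behaviorally correct learning from informants, Bachelor's thesis, Universität Potsdam, arXiv:2503.17572.

Rogers, H., Jr. (1967), *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York.

Wiehagen, R. (1991), A thesis in inductive inference, *in* Nonmonotonic and Inductive Logic, Lecture Notes in Artificial Intelligence **543**, 184–207.

Zeugmann, T., Lange, S., and Kapur, S. (1992), Characterizations of class preserving monotonic and dual monotonic language learning, Technical Report IRCS 92-24, University of Pennsylvania.

Zeugmann, T., Lange, S., and Kapur, S. (1995), Characterizations of monotonic and dual monotonic language learning, *Information and Computation* **120**, 155–173.
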